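# Cheeger Type $p$-Harmonic Maps into Busemann Spaces: Failure of Lipschitz Regularity and Asymptotically Sharp Hölder Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every $p\in]1,+\infty[$ and every $n\ge2$, we construct a minimizer of the Cheeger type $p$-energy, from a ball of $\mathbb R^n$ into a Busemann space, which is not locally Lipschitz. The target is a strictly convex Banach space if $n=2$, and a finite dimensional $2$-uniformly convex normed space if $n\ge3$. We also prove a Bochner type inequality for minimizers from Euclidean domains into arbitrary complete Busemann spaces, which limits the loss of regularity. In the plane the loss is logarithmic. For $n\ge3$ the best Hölder exponent $\alpha_*(n,p)$ valid for all such targets is less than $1$. It satisfies $n\alpha_*\to4$ as $n\to\infty$ for fixed $p$, and $p(1-\alpha_*)\to n-2$ as $p\to\infty$ for fixed $n$.

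**Keywords:** Busemann space; $p$-uniformly convex space; Cheeger type Sobolev space; $p$-harmonic map; resolvent; Bochner inequality; calibration

**MSC:** Primary 58E20; Secondary 49N60, 53C23

## 1 Introduction

Busemann's convexity of the distance is a notion of nonpositive curvature which leaves room for non-Euclidean norms. It holds in CAT(0)-spaces, in strictly convex Banach spaces, and in spaces of $L^p$-maps into CAT(0)-spaces. For maps into such a space the Cheeger type energy $\mathsf{Ch}(u)=\int g_u^p$ is convex. Here $g_u$ is the minimal generalized upper gradient, which is the operator norm of $Du$ for a smooth map into a normed space. Ohta [15] extended this energy from functions [2] to maps. Kuwae [10] used its resolvent flow to produce $p$-harmonic maps with given boundary values in complete $p$-uniformly convex Busemann spaces, $p\ge2$. His theorem yields Sobolev maps, and does not say how regular they are.

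The model for an answer is the Korevaar–Schoen $2$-energy with a CAT(0) target, whose minimizers are locally Lipschitz. This is due to Gromov–Schoen [5] and Korevaar–Schoen [9] on Riemannian domains, to Zhang–Zhu [21] on Alexandrov spaces, and to Gigli [4] and Mondino–Semola [12] on RCD spaces (see [3, 7] for recent extensions). These proofs use quadratic comparison inequalities which Busemann spaces lack. When $p$ equals the dimension, Hölder continuity of quasi-minimizers was proved by Lytchak–Wenger [11] for discs and very general targets, and by Guo–Xiang [6] for CAT(0) targets.

We show that the Lipschitz theorem fails for the Cheeger type energy and Busemann targets, in every dimension $n\ge2$ and for every $p\in]1,+\infty[$. For $n\ge3$ there are $p$-harmonic maps with $\|u(x)\|\asymp|x|^\alpha$, $\alpha<1$, into finite dimensional $2$-uniformly convex normed spaces (Theorem 5.1). For $p\ge2$ these targets belong to the class of [10]. For $n=2$ there are $p$-harmonic maps into strictly convex Banach spaces with $\|u(x)\|\asymp|x|\log^c(1/|x|)$, $c>0$ (Theorem 5.2).

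We also estimate how much regularity remains on Euclidean domains. For every complete Busemann target, $g_u^{p/2}$ belongs to $W^{1,2}_{\rm loc}$, and $g_u^p$ satisfies a linear inequality which replaces the Bochner formula. This gives the modulus of continuity $r\log^{1/p}(1/r)$ in the plane and an explicit Hölder exponent for $n\ge3$ (Theorem 3.8). These bounds meet our examples in two limits. The best exponent $\alpha_*(n,p)$ valid for all complete Busemann targets satisfies
$$\alpha_*=\frac4n+O(n^{-2})\quad(n\to\infty),\qquad \alpha_*=1-\frac{n-2}{p}+o(p^{-1})\quad(p\to\infty),$$
the other parameter being fixed (Theorem 5.6). As an application, on Riemannian domains and for bounded initial maps, the convergence of the resolvent flow in [10] is locally uniform (Theorem 3.9).

Šverák–Yan [18] obtained non-Lipschitz minimizers of convex integrals from equivariant maps and null Lagrangians (see also Mooney–Savin [13]). We follow that principle, and Proposition 5.5 uses their quadratic map. In those works the integrand is designed for the map, whereas here it must be a power of an operator norm. We meet this restriction by building the target from a two-point kernel. An inversion of the X-ray transform then reduces the main condition to one scalar differential inequality.

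Section 2 fixes the definitions. Section 3 proves the Bochner type inequality and its consequences. Section 4 develops the calibrations, and Section 5 constructs the examples.

## 2 Busemann spaces and $p$-harmonic maps

Throughout, $n\ge2$, $p\in]1,+\infty[$ and $q:=p/(p-1)$. We write $B_r$ for the ball of radius $r$ about $0\in\mathbb R^n$.

**Definition 2.1 (Busemann space).** A geodesic space $(Y,d_Y)$ is a *Busemann space* if $t\mapsto d_Y(\gamma_t,\gamma'_t)$ is convex for all constant speed geodesics $\gamma,\gamma'$.

A normed space is Busemann exactly when it is strictly convex. It is *$2$-uniformly convex* if $2-\|y+y'\|\ge c\|y-y'\|^2$ for some $c>0$ and all unit vectors $y,y'$. By Xu [20], a $2$-uniformly convex Banach space is $p$-uniformly convex in the sense of [10, Definition 2.4] for all $p\ge2$.

**Definition 2.2 (Barycentric space).** A complete metric space $Y$ is *barycentric* if there is a $1$-Lipschitz map $\mathsf b$ from its $L^1$-Wasserstein space to $Y$ with $\mathsf b(\delta_y)=y$.

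Banach spaces are barycentric. So are complete Busemann spaces (Navas [14]; see also [1, Theorem 2.6]). Writing $\mathsf b(y_1,\dots,y_k):=\mathsf b(\frac1k\sum\delta_{y_j})$, we have
$$d_Y\big(\mathsf b(y_1,\dots,y_k),\mathsf b(y_1',\dots,y_k')\big)\le\frac1k\sum_jd_Y(y_j,y_j').\tag{2.3}$$

Let $U$ be open in a Riemannian manifold and let $Y$ be complete. A Borel function $g\ge0$ is an *upper gradient* of $u:U\to Y$ if $d_Y(u(c_0),u(c_l))\le\int_0^lg(c_s)\,ds$ for all unit speed curves $c$. The energy $\mathsf{Ch}$ is the $L^p$-relaxation of $\inf_g\int g^p$, and $H^{1,p}(U,Y)$ is its domain. Maps are assumed to be essentially separably valued.

We use the following facts from [8, Chapters 6, 7 and 10]. Each $u\in H^{1,p}(U,Y)$ has a representative with upper gradients converging in $L^p$ to a function $g_u$ such that $\mathsf{Ch}(u)=\int g_u^p$. Every $p$-integrable upper gradient of $u$ is at least $g_u$ a.e. Finally, $g_u=g_w$ a.e. on $\{u=w\}$.

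**Definition 2.4 ($p$-harmonic map).** A *competitor* for $u\in H^{1,p}(U,Y)$ is a map in $H^{1,p}(U,Y)$ equal to $u$ a.e. outside a compact subset of $U$. We call $u$ *$p$-harmonic* if no competitor has smaller energy.

Harmonic maps in the sense of [10, Definition 5.20] have this property.

## 3 A Bochner type inequality

### 3.1 Extremal densities

**Definition 3.1 (Extremal density).** Let $B\subset\mathbb R^n$ be a ball. Given diffeomorphisms $\phi_1,\dots,\phi_k$ of $B$ which are the identity outside a compact set, put
$$\mathcal A\rho:=\sup_{|v|=1}\frac1k\sum_j(\rho\circ\phi_j)\,|D\phi_j\,v|.$$
A nonnegative $\rho\in L^p(B)$ is *extremal* if $\|\rho\|_p\le\|\mathcal A\rho\|_p$ for all such families.

**Lemma 3.2.** *Let $Y$ be barycentric and $u\in H^{1,p}(B,Y)$. Let $\mathcal G$ be the $L^p$-closure of the set of $p$-integrable upper gradients of competitors for $u$. Then $\mathcal G$ is convex and contains $g_u$, and its element of least norm is extremal. This element is $g_u$ if $u$ is $p$-harmonic.*

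*Proof.* Let $w,w'$ be competitors with upper gradients $g,g'$. By (2.3), $\mathsf b(w,w')$ is a competitor with upper gradient $(g+g')/2$. Applying the upper gradient inequality to the curves $\phi_j\circ c$, we also see that $\mathsf b(w\circ\phi_1,\dots,w\circ\phi_k)$ is a competitor with upper gradient $\mathcal Ag$. Since $|\mathcal Ag-\mathcal Ag'|\le\mathcal A|g-g'|$, the operator $\mathcal A$ is continuous on $L^p$. Hence $\mathcal G$ is convex and $\mathcal A$-invariant, and the assertions follow. □

Set $n_p:=n+q-2$, and $\lambda_{\max}(S):=\max_{|v|=1}\langle Sv,v\rangle$ for a square matrix $S$.

**Proposition 3.3 (Bochner type inequality).** *Let $\rho$ be extremal on $B_1$. For all $\zeta\in C_c^\infty(B_1)$ and $X\in C_c^\infty(B_1,\mathbb R^n)$,*
$$\int\rho^p\Big(\Delta(\zeta^2)-\operatorname{div}X+p\,\lambda_{\max}\big(DX+n_p\nabla\zeta\otimes\nabla\zeta\big)\Big)\ge0.\tag{3.4}$$
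*Moreover, $\rho^{p/2}\in W^{1,2}(B_{1/2})$ and $\int_{B_{1/2}}|\nabla\rho^{p/2}|^2\le C(n,p)\int_{B_1}\rho^p$.*

*Proof.* Let $\mathbb E$ denote the average over $\omega\in\{\pm1\}^n$. For small $t$ put
$$\phi_\omega(x):=x+t\zeta(x)\omega+\tfrac{t^2}2X(x),\qquad\rho_\omega:=\rho\circ\phi_\omega.$$
For $|v|=1$ we have
$$|D\phi_\omega v|^2=1+2t(\partial_v\zeta)\langle\omega,v\rangle+t^2\big(n(\partial_v\zeta)^2+\langle\partial_vX,v\rangle\big)+O(t^3),$$
and therefore
$$\mathbb E|D\phi_\omega v|^q=1+\tfrac{qt^2}2\big(\langle\partial_vX,v\rangle+n_p(\partial_v\zeta)^2\big)+O(t^3).$$
Write $\lambda:=\lambda_{\max}(DX+n_p\nabla\zeta\otimes\nabla\zeta)$. Hölder's inequality in $\omega$ gives
$$(\mathcal A\rho)^p\le\big(1+\tfrac{pt^2}2\lambda+O(t^3)\big)\,\mathbb E\rho_\omega^p.$$

Next, $\int\mathbb E\rho_\omega^p=\int\rho^pJ_t$, where $J_t:=\mathbb E\det D\phi_\omega^{-1}$ is smooth in $(t,x)$. Expanding $\int FJ_t=\int\mathbb E(F\circ\phi_\omega)$ for test functions $F$ shows that
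$$J_t=1+\tfrac{t^2}2\big(\Delta(\zeta^2)-\operatorname{div}X\big)+O(t^3).$$
Insert these expansions in $\int\rho^p\le\int(\mathcal A\rho)^p$, divide by $t^2$, and use $\mathbb E\rho_\omega^p\to\rho^p$ in $L^1$. This proves (3.4).

For the second assertion take $X=0$, $\zeta=1$ on $B_{3/4}$, and only the two vectors $\omega=\pm e_i$. Fix $s\in]1,p[$. The same computation gives
$$(\mathcal A\rho)^p\le(1+Ct^2)(\mathbb E\rho_\omega^s)^{p/s},\qquad J_t\le1+Ct^2.$$
By homogeneity, strict convexity and a Taylor expansion at $a=b$, there is $c>0$ with
$$\Big(\frac{a^s+b^s}2\Big)^{p/s}\le\frac{a^p+b^p}2-c\,(a^{p/2}-b^{p/2})^2\qquad(a,b\ge0).$$
Thus extremality yields $\int_{B_{3/4}}|\rho^{p/2}(x+te_i)-\rho^{p/2}(x-te_i)|^2dx\le Ct^2\int\rho^p$. □

For $n\ge3$ let $\alpha_0=\alpha_0(n,p)$ be the larger root of the quadratic equation
$$n_p(m-2)\alpha=4m(1-\alpha),\qquad\text{where } m:=n-p(1-\alpha).\tag{3.5}$$
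The left side minus the right side is convex in $\alpha$. It is negative at $\alpha=\max\{0,1-\frac{n-2}p\}$ and positive at $\alpha=1$. Hence $m>2$ at $\alpha_0$, and then (3.5) gives $\alpha_0/(1-\alpha_0)>4/n_p$. Therefore
$$\max\Big\{\frac4{n+q+2},\ 1-\frac{n-2}p\Big\}<\alpha_0<1.\tag{3.6}$$
For example, $\alpha_0(4,2)=1/\sqrt2$. We set $\alpha_0(2,p):=1$.

**Corollary 3.7 (Energy decay).** *If $\rho$ is extremal on $B_1$ and $r\le1/2$, then*
$$\int_{B_r}\rho^p\le C(n,p)\int_{B_1}\rho^p\cdot\begin{cases}r^{\,n-p+p\alpha_0},&n\ge3,\\ r^2\log(1/r),&n=2.\end{cases}$$

*Proof.* For $n=2$, apply the standard inequality $\int_{B_r}w^2\le Cr^2\log(1/r)\|w\|^2_{W^{1,2}(B_{1/2})}$ to $w=\rho^{p/2}$.

For $n\ge3$, put $m:=n-p(1-\alpha_0)$, $a:=n_p(m-2)^2/(4m)$ and $R:=(|x|^2+r^2)^{1/2}$. Consider $\zeta=R^{1-m/2}$ and $X=aR^{-m}x$. Then $DX+n_p\nabla\zeta\otimes\nabla\zeta=aR^{-m}I$, so the bracket in (3.4) equals
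$$R^{-m}\Big(pa-(a+m-2)\big(n-m+mr^2R^{-2}\big)\Big).$$
Equation (3.5) says that $pa=(a+m-2)(n-m)$. The bracket is thus $-m(a+m-2)r^2R^{-m-2}$, which is negative everywhere and at most $-cr^{-m}$ on $B_r$. Multiply $\zeta$ and $X$ by a cutoff function equal to $1$ on $B_{1/2}$. Outside $B_{1/2}$ the new bracket is bounded independently of $r$, so (3.4) gives the claim. □

### 3.2 Harmonic maps and resolvents

**Theorem 3.8 (Regularity of $p$-harmonic maps).** *Let $U\subset\mathbb R^n$ be open, $Y$ barycentric, and $u:U\to Y$ $p$-harmonic. Then $g_u^{p/2}\in W^{1,2}_{\rm loc}(U)$, and $\rho=g_u$ satisfies (3.4) on every ball in $U$. If $n\ge3$, then $u$ has a locally $\alpha_0$-Hölder representative. If $n=2$, it has a representative with local modulus of continuity $Cr\log^{1/p}(1/r)$.*

*Proof.* By Lemma 3.2, $g_u$ is extremal on each ball, so Proposition 3.3 and Corollary 3.7 apply after scaling. Morrey's Dirichlet growth lemma gives the stated modulus for the functions $d_Y(u,y)$, uniformly in $y$. Let $y$ run through a countable dense subset of the essential range of $u$, and use the completeness of $Y$. □

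**Theorem 3.9 (Regularity of resolvents).** *Let $U$ be open in an $n$-dimensional Riemannian manifold, $Y$ barycentric with base point $o$, and $u_0\in L^p(U,Y)$ bounded. Let $0<\tau_0\le\tau\le+\infty$, and suppose that $u$ minimizes*
$$w\mapsto\mathsf{Ch}(w)+\frac1{p\tau^{p-1}}\int d_Y^p(w,u_0)$$
*among its competitors. Then $u$ is locally $\alpha$-Hölder for every $\alpha<\alpha_0$. The local bounds depend on $u$ and $\tau$ only through $\tau_0$ and an upper bound for $\int(g_u^p+d_Y^p(u,o))$. In particular, for such $U$ and $u_0$, the convergence in [10, Theorem 5.22(2)] is locally uniform.*

*Proof.* We use Campanato's comparison method (compare [7]). Work in normal coordinates, and compute gradients and integrals in the Euclidean metric. Let $o(1)$ denote quantities which tend to $0$ with the size of the chart, uniformly in $u$ and $\tau$. For a ball $B$ of radius $r$ in the chart, put $I(B):=\int_B(g_u^p+d_Y^p(u,o)+1)$, and let $\rho$ be the extremal density of Lemma 3.2.

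If $w$ is a competitor on $B$ with $\|g_w\|_p\le\|g_u\|_p$, then $\|d_Y(u,w)\|_p\le Cr\|g_u\|_p$ by Poincaré's inequality. So the lower order terms of $u$ and $w$ differ by at most $CrI(B)$, and minimality gives $\|g_u\|_p^p-\|\rho\|_p^p\le o(1)I(B)$. Since $\|(g_u+\rho)/2\|_p\ge\|\rho\|_p$, uniform convexity of $L^p$ yields $\|g_u-\rho\|_p^p\le o(1)I(B)$.

Fix $\alpha'\in]\alpha,\alpha_0[$. Corollary 3.7, and Poincaré's inequality for $d_Y(u,o)$, now give
$$I(\theta B)\le\big(C\theta^{n-p+p\alpha'}+o(1)\big)I(B)\qquad(\theta\le1/2).$$
Choose $\theta$, and then the chart, so that the factor is at most $\theta^{n-p+p\alpha}$. Iteration and Morrey's lemma prove the Hölder bound. Finally, $L^p$-convergence of equicontinuous maps is locally uniform. □

## 4 Calibrations

### 4.1 Construction of the target

Let $B'\subset B$ be balls about $0$. Let $g$ be radial, positive and smooth on $\overline B\setminus\{0\}$, with
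$$g\in L^p(B),\qquad\int_0g(r)\,dr<\infty,\qquad\lim_{r\to0}r^{n-1}g(r)^{p-1}=0.$$
Let $\mathrm{Lip}_g$ be the space of functions on $\overline B$ which vanish at $0$ and are Lipschitz for the length metric $g|dy|$. Its norm is $\||\nabla f|/g\|_\infty$.

Let $V$ be either $\mathrm{Lip}_g$ or a finite dimensional subspace of it, with closed unit ball $\mathcal F$. Let $u(y)\in V^*$ be evaluation at $y$, and let $Y$ be the closed span of $u(\overline B)$. Then $Y$ is separable and $Y^*=V$. For $V=\mathrm{Lip}_g$, $Y$ is the Lipschitz-free space [19].

Let $H$ be a Hilbert space, continuously embedded in $V$, which separates the points of $Y$. Denote its closed unit ball by $B_H$. For $\kappa>0$, let $\mathcal F_\kappa$ be the union of all translates of $\kappa B_H$ contained in $\mathcal F$. This set grows as $\kappa$ decreases.

**Definition 4.1 (Calibration).** A kernel $\Phi:(B'\setminus\{0\})\times\overline B\to\mathbb R^n$, smooth in the first variable, is a *calibration* if the following hold for some $\kappa>0$.

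(1) $\operatorname{div}_x\Phi(x,y)=0$.

(2) For each $x$ we have $\Phi(x,\cdot)=g(x)^{p-1}\int vf\,d\nu_x(v,f)$. Here $\nu_x$ is a probability measure on pairs $(v,f)\in S^{n-1}\times\mathcal F_\kappa$ such that $f$ is $C^1$ near $x$ and $\nabla f(x)=g(x)v$.

**Proposition 4.2.** *If a calibration exists, then $Y$ has an equivalent strictly convex norm for which $u$ is $p$-harmonic on $B'$. The norm is $2$-uniformly convex if $\dim V<\infty$.*

*Proof.* We may assume $\kappa B_H\subset\frac12\mathcal F$. The set $\mathcal C:=\{f\mid f+\kappa B_H\subset\mathcal F\}$ is then symmetric and contains $\frac12\mathcal F$. For $\mu\in Y$ put
$$|\mu|:=\sup_{h\in B_H}\mu(h),\qquad\|\mu\|:=\sup_{f\in\mathcal F_\kappa}\mu(f)=\sup_{f\in\mathcal C}\mu(f)+\kappa|\mu|.$$
This is an equivalent norm. It is strictly convex because $|\cdot|$ is an inner product norm. In finite dimensions, unit vectors satisfy
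$$2-\|\mu+\mu'\|\ge\kappa\big(|\mu|+|\mu'|-|\mu+\mu'|\big)\ge c\Big|\frac\mu{|\mu|}-\frac{\mu'}{|\mu'|}\Big|^2\ge c'\|\mu-\mu'\|^2.$$
Since $\mathcal F_\kappa\subset\mathcal F$, the function $g$ is an upper gradient of $u$.

Regard $\sigma(x):=\Phi(x,\cdot)$ as an element of $(Y^*)^n$. By (2), each linear map $L:\mathbb R^n\to Y$ satisfies
$$\langle\sigma(x),L\rangle=g(x)^{p-1}\int\langle f,Lv\rangle\,d\nu_x\le g(x)^{p-1}\|L\|.$$
For $\mu\in Y$ the vector field $\langle\sigma,\mu\rangle$ is bounded by $g^{p-1}\|\mu\|$. If $\mu=u(y)$, it is divergence free on all of $B'$, by (1) and because $r^{n-1}g^{p-1}\to0$. By density, this holds for every $\mu\in Y$.

Let $w$ be a competitor, and take a ball $B''\Subset B'$ which contains the support of $w-u$. Denote mollification by a subscript $\varsigma$. Fubini's theorem gives $\int\langle\sigma,D(w-u)_\varsigma\rangle=0$ for small $\varsigma$. Hence
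$$\int_{B''}\langle\sigma,Du_\varsigma\rangle\le\int_{B''}g^{p-1}(g_w)_\varsigma.$$
The integrand on the left is $g^{p-1}\int(\partial_vf)_\varsigma\,d\nu_x$. It tends to $g^p$, and is dominated by $g^{p-1}$ times the maximal function of $g$. Thus $\int_{B''}g^p\le\int_{B''}g^{p-1}g_w$. By Hölder's inequality, $\int_{B''}g_u^p\le\int_{B''}g^p\le\int_{B''}g_w^p$. □

### 4.2 Decomposition of vector fields

We shall verify Definition 4.1(2) after moving $x$ to $e:=e_1$ by a rotation and a dilation. Put $\ell:=|y-e|$ and $D:=\{\ell\le1/4\}$. In this subsection $g$ denotes the rescaled weight, with $g(e)=1$.

**Lemma 4.3 (Inner balls).** *Suppose that $\nabla f(e)=v$ is a unit vector, that $\|\nabla f/g\|_{C^1(D)}\le C_0$, and that $|\nabla f|\le(1-\theta\ell^2)g$ on $D$, where $\theta\in]0,1]$. Put*
$$P:=\sup_{h\in B_H}\|\nabla h/g\|_{C^1(D)},\qquad Q:=\sup_{h\in B_H}\partial_vh(e).$$
*There is $c=c(n,C_0)>0$ with the following property. If $0<\kappa P^2\le c\,\theta Q$, then $f$ lies in a translate of $\kappa B_H$ all of whose elements have gradient at most $g$ on $D$.*

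*Proof.* Let $h_0\in B_H$ attain $Q$. Every $h\in\kappa(B_H-h_0)$ satisfies $2\partial_vh(e)\le-Q\|h\|_H^2/\kappa$. On $D$ we therefore have
$$\frac{|\nabla(f+h)|^2}{g^2}\le1-\theta\ell^2+2\partial_vh(e)+CP\|h\|_H\ell+P^2\|h\|_H^2\le1+\Big(\frac{C'P^2}\theta-\frac Q\kappa\Big)\|h\|_H^2.$$
The last term is nonpositive if $c\le1/C'$. □

**Lemma 4.4 (Decomposition).** *Consider a family of smooth vector fields $\Phi$ and positive functions $g$, with a parameter $\varepsilon\to0$, on punctured balls which exhaust $\mathbb R^n\setminus\{0\}$. Assume that $g(e)=1$, and that $A:=D\Phi(e)$ is symmetric with $\operatorname{tr}A=1$ and $A\ge c_0I$, $c_0>0$. Assume also:*

(i) *$D\Phi-A$ and $g-1$ are $O(\varepsilon)$ in $C^j_{\rm loc}(\mathbb R^n\setminus\{0\})$ for every $j$;*

(ii) *$g-\operatorname{div}\Phi\ge M\varepsilon^2\ell^2$ on $D$;*

(iii) *$\|A^{-1}D\Phi\|\le(1-\varepsilon/3)g$ outside $D$.*

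*Let $M$ be large in terms of $n$, $c_0$ and the constants in (i). Then for small $\varepsilon$ there are a probability measure $\nu$ on $S^{n-1}$ with $\int v\otimes v\,d\nu=A$, and smooth functions $\psi^v$, such that $f^v:=\langle v,A^{-1}\Phi\rangle+\psi^v$ satisfies*
$$\int v\psi^v\,d\nu=0,\qquad\int vf^v\,d\nu=\Phi,\qquad\nabla f^v(e)=v,\tag{4.5}$$
$$|\nabla f^v|\le(1-\varepsilon^2\ell^2)g\ \text{ on }D,\qquad|\nabla f^v|\le(1-\varepsilon/5)g\ \text{ outside }D.\tag{4.6}$$
*The $\psi^v$ are supported in a fixed compact annulus $\Sigma\supset D$, and are $O(\varepsilon)$ in every $C^j$, uniformly in $v$.*

*Proof.* Let $dv$ be normalized surface measure. Let $\nu$ be the image of $n|A^{1/2}v|^2dv$ under $v\mapsto A^{1/2}v/|A^{1/2}v|$. It is a probability measure with second moment $A$. Its density $a(v)$ is smooth and positive, with uniform bounds. So $f_0^v:=\langle v,A^{-1}\Phi\rangle$ satisfies
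$$\nabla f_0^v(e)=v,\qquad\int vf_0^v\,d\nu=\Phi,\qquad\int\partial_vf_0^v\,d\nu=\operatorname{div}\Phi.$$
We shall correct $f^v_0$ so that $\partial_vf^v=\operatorname{div}\Phi$ on $D$ for each single $v$.

Take a cutoff function $0\le\chi\le1$, equal to $1$ on $D$ and supported in $\{\ell<1/2\}$. Put
$$N^v:=\chi\,(\operatorname{div}\Phi-\partial_vf_0^v),\qquad\psi_1^v(y):=\int_0^\infty N^v(y-sv)\,ds,\qquad W:=\int v\psi_1^v\,d\nu.$$
Then $N^v(e)=0$, $\partial_v\psi_1^v=N^v$ and $\operatorname{div}W=\int N^vd\nu=0$. The functions $\psi_1^v$ are $O(\varepsilon)$ in every $C^j(\mathbb R^n)$. In polar coordinates,
$$W(y)=c_n\int\frac{v\,a(v)N^v(y')}{|y-y'|^{n-1}}\,dy',\qquad v=\frac{y-y'}{|y-y'|}.$$
Since $N^v$ is a polynomial in $v$, it follows that $|\nabla^jW|\le C_j\varepsilon(1+|y|)^{1-n-j}$. By dyadic decomposition (see [17, Chapter VI, §4]), $\widehat W$ is a function, continuous away from $0$, with $|\widehat W(k)|\le C_j\varepsilon|k|^{-1}(1+|k|)^{-j}$.

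We now use the inversion formula for the X-ray transform of solenoidal fields (cf. [16]). Since $\widehat W(k)\perp k$, the vector $\widehat W(k)$ is $n-1$ times the average of $v\,(v\cdot\widehat W(k))$ over unit vectors $v\perp k$. Fourier inversion and Fubini's theorem give
$$W=\int v\,w^v\,dv,\qquad w^v(y):=c_n'\int_{v^\perp}e^{ik\cdot y}\,|k|\,\big(v\cdot\widehat W(k)\big)\,dk.$$
The functions $w^v$ are real, satisfy $\partial_vw^v=0$, and are $O(\varepsilon)$ in every $C^j(\mathbb R^n)$. Set
$$\psi_2^v:=\psi_1^v-\frac{w^v}{a(v)},\qquad\psi_3^v(y):=\psi_2^v(y)-\psi_2^v(0)-\langle\nabla\psi_2^v(e),y\rangle.$$
Then $\int v\psi_3^vd\nu=0$, $\nabla\psi_3^v(e)=0$ and $|\psi_3^v|\le C_1\varepsilon|y|$. Also $\partial_v\psi_3^v=N^v$, because $N^v(e)=0$.

Choose a logarithmic cutoff $\chi_1\in C_c^\infty(\mathbb R^n\setminus\{0\})$, equal to $1$ on $\{\ell\le1/2\}$, with $|y||\nabla\chi_1|\le1/(12C_1)$. Let $\Sigma$ be an annulus containing its support, and put $\psi^v:=\chi_1\psi_3^v$. Then (4.5) holds.

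Outside $\Sigma$, (4.6) follows from (iii). On $\Sigma$ we have $|\nabla f^v-v|\le C\varepsilon\ell$, and hence
$$|\nabla f^v|\le\partial_vf^v+C\varepsilon^2\ell^2.$$
On $D$ we have $\partial_vf^v=\operatorname{div}\Phi$, and (ii) gives (4.6). On $\Sigma\setminus D$, (iii) bounds both $\partial_vf_0^v$ and its average $\operatorname{div}\Phi$, so
$$\partial_vf^v\le\chi\operatorname{div}\Phi+(1-\chi)\partial_vf_0^v+\frac\varepsilon{12}\le\Big(1-\frac\varepsilon3\Big)g+\frac\varepsilon{12}.$$
As $g=1+O(\varepsilon)$ on $\Sigma$, this gives (4.6) there too. □

### 4.3 Divergence free kernels

For a scalar function $\Theta(x,y)$, define
$$\Phi_i(x,y):=\sum_j\partial_{x_j}\big(\Theta(x,y)(x_jy_i-x_iy_j)\big),\qquad\Phi(x,0):=0.\tag{4.7}$$
By antisymmetry, $\operatorname{div}_x\Phi=0$.

Write points of $\mathbb R^n$ as $(\xi,y')\in\mathbb R\times\mathbb R^{n-1}$, and put $\eta:=|y'|$ and $s:=\xi-1$. Thus $\ell^2=s^2+\eta^2$. We call $F$ *axial* if it depends only on $(\xi,\eta)$. Put $z:=R^{-1}y/|x|$, where $R\in O(n)$ maps $e$ to $x/|x|$. For axial $F$, the value $F(z)$ does not depend on the choice of $R$.

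Consider $\Theta=\omega(|x|)\,k(|y|)\,F(z)$. The kernel (4.7) is $O(n)$-equivariant and equals $((n-1)\Theta+x\cdot\nabla_x\Theta)y-(y\cdot\nabla_x\Theta)x$. At $x=e$ we have
$$x\cdot\nabla_xF(z)=-\xi F_\xi-\eta F_\eta,\qquad y\cdot\nabla_xF(z)=(\eta^2-\xi^2)F_\xi-2\xi\eta F_\eta.$$
Therefore
$$\Phi(re,ry)=r\,\omega(r)\,k(r|y|)\,T_\beta F(y),\qquad\beta:=n-1+\frac{r\omega'(r)}{\omega(r)},\tag{4.8}$$
where
$$T_\beta F:=\big((n-1)\xi F+\xi\eta F_\eta-\eta^2F_\xi,\ (\beta F-\xi F_\xi-\eta F_\eta)\,y'\big).\tag{4.9}$$
In particular $T_\beta1=((n-1)\xi,\beta y')$, and $T_\beta F=O(\ell^2)$ if $F$ is smooth and $O(\ell^2)$. Differentiating (4.9), we find
$$L_\beta F:=\operatorname{div}T_\beta F=(n-1)(\beta+1)F-(n-1-\beta)\eta F_\eta-\eta^2(F_{\xi\xi}+F_{\eta\eta}).\tag{4.10}$$
Note that $L_\beta\eta^2=(n+1)(\beta-1)\eta^2$. The threshold $\beta=1$ is what separates the plane from higher dimensions.

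**Lemma 4.11 (Supersolutions).** *In each of the following cases there is a smooth axial function $b$, equal to $1$ outside $D$, with the stated properties.*

(1) *Let $n\ge3$ and $\beta_0\in]1,n-1[$. Then $b=O(\ell^2)$, and $L_\beta b\ge c\ell^2$ on $D$ for all $\beta\in[\beta_0,n-1]$.*

(2) *Let $n=2$. Then $b=\Lambda\eta^2+O(\ell^4)$ for some $\Lambda\ge1$, and $L_1b\ge c\ell^4$ on $D$.*

*Proof.* Take a smooth concave function $\varphi$ on $[0,+\infty[$ with $\varphi(0)=0$, $\varphi'(0)=1$, $\varphi''(0)<0$, and $\varphi=1$ on $[2,+\infty[$. Then $\varphi_*(h):=\varphi(h)-h\varphi'(h)$ is positive for $h>0$, and $\varphi_*(h)\ge c_1h^2\varphi'(h)$ for some $c_1>0$. For $\beta\ge1$ and an axial function $h\ge0$, (4.10) gives
$$L_\beta(\varphi\circ h)\ge\varphi'(h)L_\beta h+2\varphi_*(h).$$
We take $b=\varphi\circ h$, with $\Lambda$ large in the following choices of $h$.

For (1) let $h=\Lambda(\eta^2+(\beta_0-1)s^2)$. Since $L_\beta s^2=(n-1)(\beta+1)s^2-2\eta^2$, we have $L_\beta h\ge c\ell^2$.

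For (2) let $h=\Lambda(\eta^2+s^4)$. Then
$$L_1b\ge\Lambda\varphi'(h)\big(2s^4-12s^2\eta^2+c_1\Lambda\eta^4\big)+\varphi_*(h),$$
and the bracket is at least $s^4+\eta^4$ when $c_1\Lambda\ge37$. □

## 5 Non-Lipschitz $p$-harmonic maps

### 5.1 Dimension at least three

**Theorem 5.1 (Power singularities).** *Let $n\ge3$ and $\beta_0\in]1,n-1[$. There is $\delta_0=\delta_0(n,\beta_0)>0$ with the following property. Whenever*
$$0<\delta\le\min\Big\{\delta_0,\ \frac{n-1-\beta_0}{p-1}\Big\},$$
*there are a finite dimensional $2$-uniformly convex normed space $Y$ and a $p$-harmonic map $u:B_1\to Y$ with $\|u(x)\|\asymp|x|^{1-\delta}$.*

*Proof.* Put
$$g:=|y|^{-\delta},\quad\alpha:=1-\delta,\quad\beta:=n-1-(p-1)\delta,\quad m:=\alpha+\beta,\quad\varepsilon:=\sqrt\delta.$$
Then $\beta\in[\beta_0,n-1]$. With $b$ from Lemma 4.11(1), let $\Phi$ be the kernel (4.7) of
$$\Theta:=\frac{g(x)^{p-1}g(y)}{(n-1)m}\big(1-\varepsilon b(z)\big).$$

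*Step 1: decomposition at $x=e$.* The constants in this step depend only on $n$ and $\beta_0$. By (4.8),
$$\Phi(e,\cdot)=\frac{g\,T_\beta(1-\varepsilon b)}{(n-1)m},\qquad A=\frac1m\operatorname{diag}\Big(\alpha,\frac\beta{n-1},\dots,\frac\beta{n-1}\Big).$$
So $\operatorname{tr}A=1$, and condition (i) of Lemma 4.4 holds. We have $\nabla g=-\delta g\,y/|y|^2$ and $\langle y,T_\beta1\rangle/|y|^2=n-1+O(\ell^2)$ on $D$. Hence
$$\operatorname{div}_y\Phi(e,y)=g\Big(1-\frac{\varepsilon L_\beta b}{(n-1)m}+O(\delta\ell^2)\Big)\quad\text{on }D.$$
This gives (ii) with $M\ge c/\varepsilon$. Outside $D$ we have $A^{-1}\Phi=(1-\varepsilon)g\cdot(\xi/\alpha,y')$. As $\|D(gy)\|\le g$, (iii) holds too. For small $\delta_0$ we therefore obtain $\nu$, $\psi^v$ and $f^v$ satisfying (4.5) and (4.6). From now on $\delta$ is fixed.

*Step 2: reduction to finite dimensions.* Take $\lambda$ so large that the annuli $\lambda^j\Sigma$, $j\in\mathbb Z$, are disjoint. Replace $b$ and $\psi^v$ by
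$$1-\sum_j(1-b)(\lambda^jy)\qquad\text{and}\qquad\sum_j\lambda^{-j\alpha}\psi^v(\lambda^jy),$$
and redefine $\Phi$ and $f^v$ accordingly. By (4.9), $f^v(\lambda y)=\lambda^\alpha f^v(y)$. The functions $f^v$ are unchanged on a fundamental annulus $\Sigma'\supset\Sigma$ of the dilation by $\lambda$.

The quotient $\mathcal M:=(\mathbb R^n\setminus\{0\})/\lambda^{\mathbb Z}$ is $S^1\times S^{n-1}$. Let $\mathcal P_J$ be spanned by the products of trigonometric polynomials on $S^1$ and polynomials on $S^{n-1}$, both of degree at most $J$. For large $J$ there are linear operators $\Pi_J:C^\infty(\mathcal M)\to\mathcal P_J$ which preserve $3$-jets at $e$, preserve axial symmetry, and tend to the identity in $C^4$ uniformly on bounded subsets of $C^\infty$. To obtain them, take the orthogonal projections, correct the jet by a linear map into a fixed $\mathcal P_{J_0}$, and average over $O(n-1)$.

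Replace $b$ by $\Pi_Jb$ and $\psi^v$ by $|y|^\alpha\Pi_J(|y|^{-\alpha}\psi^v)$, and again redefine $\Phi$ and $f^v$. By linearity (4.5) persists. Since $T_\beta$ has order one, the $2$-jet of $f^v$ at $e$ is unchanged, and the change in $f^v$ tends to $0$ in $C^3(\Sigma')$, uniformly in $v$. For large $J$, (4.6) therefore holds on $\Sigma'$ with $\varepsilon/2$ in place of $\varepsilon$. All $f^v$ now lie in
$$V:=|y|^\alpha\mathcal P_{J+3}.$$

*Step 3: conclusion.* The maps $f\mapsto r^\alpha f(R^{-1}\cdot/r)$, for $r>0$ and $R\in O(n)$, form a compact group of isometries of $V$. Let $H$ be $V$ with an invariant inner product. Lemma 4.3 on $D$, together with the strict bound on $\Sigma'\setminus D$, gives one $\kappa>0$ such that $f^v\in\mathcal F_\kappa$ for all $v$. So Definition 4.1(2) holds at $e$, and by equivariance at every $x\ne0$. Proposition 4.2 applies. By invariance, $\sup_{f\in\mathcal F}f(x)$ is a positive multiple of $|x|^\alpha$. □

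### 5.2 The plane

Theorem 3.8 excludes power singularities for $n=2$. Accordingly, we let $\delta$ and $\varepsilon$ tend slowly to $0$ at the origin. The radial growth of $\varepsilon$ will take over the role of the inequality $\beta>1$.

**Theorem 5.2 (Logarithmic singularities).** *For every $p\in]1,+\infty[$ there are $c>0$, a disc $B'\subset\mathbb R^2$ about $0$, a separable strictly convex Banach space $Y$, and a $p$-harmonic map $u:B'\to Y$ with*
$$\|u(x)\|\asymp|x|\log^c(1/|x|).$$

*Proof.* Let $a\in]0,1]$ be a small constant, to be chosen. On a small disc $B$, consider the radial functions
$$t:=\log\frac1r,\quad k:=t^{a^2},\quad\varepsilon:=\frac at,\quad\delta:=-\frac{rk'}k=a\varepsilon,\quad m:=2-p\delta,\quad g:=m^{1/p}k.$$
Take $b$ from Lemma 4.11(2). Let $b_1$ be smooth, axial, supported in $D$, and equal to $s^2$ near $e$. Let $\Phi$ be the kernel (4.7) of
$$\Theta:=k(x)^{p-1}k(y)\Big(1-\frac{\varepsilon(x)+\varepsilon(y)}2\,b(z)-\frac{\varepsilon(x)}{2t(x)}\,b_1(z)\Big).$$

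Fix $x=re$. From now on $t,\varepsilon,\delta,m$ denote values at $r$, while $\varepsilon_r(y)$ and $\delta_r(y)$ denote values at $ry$. Put $\bar\varepsilon:=(\varepsilon+\varepsilon_r)/2$, $\beta:=1-(p-1)\delta$, and
$$k_r(y):=\frac{k(ry)}{k(r)},\qquad g_r(y):=\frac{g(ry)}{g(r)},\qquad\Phi_r(y):=\frac{\Phi(re,ry)}{r\,g(r)^p}.$$
By (4.8),
$$m\Phi_r=k_r\Big(T_\beta1-\frac\varepsilon2T_{\beta+1/t}b-\frac{\varepsilon_r}2T_\beta b-\frac\varepsilon{2t}T_{\beta+2/t}b_1\Big).\tag{5.3}$$
We apply Lemma 4.4 to $(\Phi_r,g_r)$ as $r\to0$. Here $A=m^{-1}\operatorname{diag}(1-\delta,\beta)$ has trace $1$, and (i) holds. The constants in (i), and those in Steps 1 and 2, are independent of $a$.

*Step 1: condition (ii).* On $D$ we have
$$\operatorname{div}(k_rT_\beta1)=k_r\big(2-(p-1)\delta-\delta_r+O(\delta^2\ell^2)\big).$$
Taylor's formula gives the same expansion for $mg_r=k_r\,m^{1/q}(2-p\delta_r)^{1/p}$. For the other terms of (5.3), we use
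$$L_{\beta'}F=L_1F+(\beta'-1)(F+\eta F_\eta),\qquad\nabla\varepsilon_r=\frac\varepsilon t\big(e+O(\ell)\big).$$
Both $b+\eta b_\eta$ and $\langle e,T_\beta b\rangle$ equal $3\Lambda\eta^2+O(\ell^3)$, and $L_1b_1=2s^2-2\eta^2+O(\ell^3)$. Hence
$$\frac m{k_r}\big(g_r-\operatorname{div}\Phi_r\big)=\bar\varepsilon L_1b+\frac\varepsilon t\big((3\Lambda-1)\eta^2+s^2+O(\ell^3)\big)+O\Big(\big(\varepsilon^2+\frac\varepsilon{t^2}\big)\ell^2\Big).$$
Now $L_1b\ge c\ell^4$ and $C\ell^3\le\frac12(\ell^2+C^2\ell^4)$. For large $t$ the right side is therefore at least
$$\Big(\frac\varepsilon{4t}-C\varepsilon^2\Big)\ell^2=\Big(\frac1{4a}-C\Big)\varepsilon^2\ell^2.$$
So (ii) holds if $a$ is small.

*Step 2: condition (iii).* Outside $D$, (5.3) reads
$$A^{-1}\Phi_r=k_r(1-\bar\varepsilon)\Big(\frac\xi{1-\delta},\,y'\Big)-\frac{\varepsilon k_r}{2t\beta}\,(0,y').$$
A positive radial function $h$ with $-1\le|y|h'/h\le0$ satisfies $\|D(hy)\|=h$. This applies to $k_r$ and to $k_r(1-\bar\varepsilon)$. Also $k_r\le(1+C\delta_r)g_r$ and $\delta+\delta_r=2a\bar\varepsilon$. For small $a$ and large $t$ we obtain, on all of $r^{-1}\overline B\setminus(D\cup\{0\})$,
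$$\|A^{-1}D\Phi_r\|\le\big(1-\bar\varepsilon+C(a+t^{-1})\bar\varepsilon\big)g_r\le\big(1-\tfrac23\bar\varepsilon\big)g_r.\tag{5.4}$$
This implies (iii). Fix such an $a$. Lemma 4.4 then provides functions $f^v$ for every $x\ne0$ in a smaller disc $B'$.

*Step 3: conclusion.* Let $V:=\mathrm{Lip}_g$. Let $H$ consist of the functions $|y|^3h$ with $h\in W^{4,2}(B)$, normed by a rotation invariant Hilbert norm of $h$. By cutting off near $0$ and mollifying, each $f\in V$ is the pointwise limit of a $V$-bounded sequence in $H$. Such a sequence converges weak\*, so $H$ separates the points of $Y$.

Rescale the elements of $H$ by $h\mapsto h(r\,\cdot)/(rg(r))$. Since $W^{4,2}(B)\subset C^2(\overline B)$, the quantities in Lemma 4.3 satisfy
$$P\le\frac{Cr^2}{g(r)},\qquad Q\ge\frac{cr^3}{g(r)},\qquad\theta=\frac{a^2}{t^2}.$$
For the bound on $Q$, test with $|y|^3\langle v,y-x\rangle$. Thus $P^2/(\theta Q)\le Crt^2$ is bounded, and a single $\kappa$ works on $D$ for all $x$ and $v$.

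Outside $rD$, (4.6) on $\Sigma$ and (5.4) off $\Sigma$ show that $rg(r)f^v(y/r)$ has gradient at most $(1-c/\log(1/|y|))\,g(y)$. Elements of $2\kappa B_H$ have gradient at most $C\kappa|y|^2$. After decreasing $\kappa$, all the functions $rg(r)f^v(\cdot/r)$ therefore lie in $\mathcal F_\kappa$.

By rotation invariance $\Phi$ is a calibration, and Proposition 4.2 applies. Finally,
$$\|u(x)\|\asymp\sup_{f\in\mathcal F}f(x)=\int_0^{|x|}g(r)\,dr\asymp|x|\log^{a^2}(1/|x|).\qquad\square$$

### 5.3 The best Hölder exponent

**Proposition 5.5 (High dimensions).** *Suppose that $n>\max\{2,p\}$ and*
$$\alpha:=\frac{4n^2}{(n-2)^2(n-p)}<1.$$
*Then there is a nonconstant $p$-harmonic map, homogeneous of degree $\alpha$, from $B_1\subset\mathbb R^n$ into a finite dimensional $2$-uniformly convex normed space.*

*Proof.* Put $g:=|y|^{\alpha-1}$, $m:=n-p(1-\alpha)$ and $\beta:=m-\alpha>n-p$. Let $V=H$ consist of the functions $f=|y|^\alpha P(y/|y|)$, where $P$ is a spherical harmonic of degree $2$, with an $O(n)$-invariant inner product. On the unit sphere, $|\nabla f|^2=\alpha^2P^2+|\nabla_SP|^2$. At a maximum point of this function put
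$$Z:=\frac{\alpha^2P^2}{\alpha^2P^2+|\nabla_SP|^2}.$$

For $P=y_1y_2$ we have $|\nabla f|^2=y_1^2+y_2^2-(4-\alpha^2)P^2$. So $Z=0$ at all maximum points.

For $P=y_1^2-1/n$, the maximum points satisfy $y_1^2=(2-\alpha^2/n)/(4-\alpha^2)\ge1/2$. At these points
$$\alpha\beta P^2>\alpha(n-p)\Big(\frac12-\frac1n\Big)^2=1\ge4y_1^2(1-y_1^2)=|\nabla_SP|^2,$$
which means that $Z>\alpha/m$.

Normalize both functions to lie on $\partial\mathcal F$. The strict inequalities $Z<\alpha/m$ and $Z>\alpha/m$ persist under small perturbations. Nearest boundary points of interior points are dense in $\partial\mathcal F$, so we may assume that both functions lie in some $\mathcal F_\kappa$. Rotate a maximum point of each to $e$, mix the two with suitable weights, and average over $O(n-1)$. This gives an $O(n-1)$-invariant probability measure $\nu_e$ on pairs $(v,f)$ with
$$v=\nabla f(e),\qquad|v|=1,\qquad\int v_1^2\,d\nu_e=\frac\alpha m.$$

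Define $\nu_x$ by rotation, and $\Phi$ by Definition 4.1(2). Since $v_1=\alpha f(e)$, we have $\Phi(x,x)=|x|^{m-n}x/m$, whose divergence is $g^p$. On the other hand $\operatorname{div}_y\Phi=g^p$ on the diagonal. Hence $\operatorname{div}_x\Phi(e,\cdot)$ vanishes at $e$. This function is an axial element of $V$, so it is a multiple of $|y|^\alpha(y_1^2/|y|^2-1/n)$, and must be zero. Thus $\Phi$ is a calibration, and Proposition 4.2 applies. □

Let $\alpha_*(n,p)$ be the supremum of all $\alpha\in]0,1]$ such that every $p$-harmonic map from an open subset of $\mathbb R^n$ into a complete Busemann space is locally $\alpha$-Hölder.

**Theorem 5.6 (The best exponent).** *We have the following.*

(1) *$\alpha_*(2,p)=1$, and this supremum is not attained.*

(2) *$\alpha_0(n,p)\le\alpha_*(n,p)<1$ for $n\ge3$.*

(3) *For fixed $p$, $\alpha_*(n,p)=4/n+O(n^{-2})$ as $n\to\infty$.*

(4) *For fixed $n\ge3$, $p\,(1-\alpha_*(n,p))\to n-2$ as $p\to\infty$.*

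*Assertions (2)–(4) remain true if only finite dimensional $2$-uniformly convex normed spaces are admitted as targets.*

*Proof.* Assertions (1) and (2) follow from Theorems 3.8, 5.1 and 5.2. By (3.6) and Proposition 5.5, for large $n$,
$$\frac4{n+q+2}<\alpha_*(n,p)\le\frac{4n^2}{(n-2)^2(n-p)},$$
which proves (3). For (4), fix $\beta_0\in]1,n-1[$. When $p$ is large, Theorem 5.1 applies with $\delta=(n-1-\beta_0)/(p-1)$. Together with (3.6) this gives
$$\frac{n-1-\beta_0}{p-1}\le1-\alpha_*(n,p)<\frac{n-2}p.$$
Let $p\to\infty$ and then $\beta_0\to1$. All the examples used for $n\ge3$ have finite dimensional $2$-uniformly convex targets. □

**Remark 5.7.** We have not determined $\alpha_*(n,p)$ for any single pair $(n,p)$ with $n\ge3$, nor the best power of the logarithm for $n=2$. Our examples also leave open whether Cheeger type $p$-harmonic maps into CAT(0)-spaces are locally Lipschitz.

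## References

[1] G. Basso, *Extending and improving conical bicombings*, arXiv:2005.13941.

[2] J. Cheeger, *Differentiability of Lipschitz functions on metric measure spaces*, Geom. Funct. Anal. **9** (1999), 428–517.

[3] L. Gennaioli, *Lipschitz continuity of harmonic maps between RCD(K,N) spaces and CAT(κ) spaces*, arXiv:2607.27010.

[4] N. Gigli, *On the regularity of harmonic maps from RCD(K,N) to CAT(0) spaces and related results*, arXiv:2204.04317.

[5] M. Gromov and R. Schoen, *Harmonic maps into singular spaces and p-adic superrigidity for lattices in groups of rank one*, Publ. Math. IHÉS **76** (1992), 165–246.

[6] C.-Y. Guo and C.-L. Xiang, *Regularity of quasi-n-harmonic mappings into NPC spaces*, arXiv:1709.04316.

[7] B.-X. Han and Z. Wang, *Lipschitz regularity of Sobolev maps from RCD(K,N) spaces to CAT(0) spaces*, arXiv:2610.39644.

[8] J. Heinonen, P. Koskela, N. Shanmugalingam and J. T. Tyson, *Sobolev spaces on metric measure spaces*, Cambridge University Press, 2015.

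[9] N. J. Korevaar and R. M. Schoen, *Sobolev spaces and harmonic maps for metric space targets*, Comm. Anal. Geom. **1** (1993), 561–659.

[10] K. Kuwae, *Resolvent flows for convex functionals and p-harmonic maps*, Anal. Geom. Metr. Spaces **3** (2015), 46–72.

[11] A. Lytchak and S. Wenger, *Regularity of harmonic discs in spaces with quadratic isoperimetric inequality*, arXiv:1512.01060.

[12] A. Mondino and D. Semola, *Lipschitz continuity and Bochner–Eells–Sampson inequality for harmonic maps from RCD(K,N) spaces to CAT(0) spaces*, arXiv:2202.01590.

[13] C. Mooney and O. Savin, *Some singular minimizers in low dimensions in the calculus of variations*, arXiv:1503.00671.

[14] A. Navas, *An L¹ ergodic theorem with values in a non-positively curved space via a canonical barycenter map*, Ergodic Theory Dynam. Systems **33** (2013), 609–623.

[15] S.-I. Ohta, *Cheeger type Sobolev spaces for metric space targets*, Potential Anal. **20** (2004), 149–175.

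[16] V. A. Sharafutdinov, *Integral geometry of tensor fields*, VSP, Utrecht, 1994.

[17] E. M. Stein, *Harmonic analysis*, Princeton University Press, 1993.

[18] V. Šverák and X. Yan, *Non-Lipschitz minimizers of smooth uniformly convex functionals*, Proc. Natl. Acad. Sci. USA **99** (2002), 15269–15276.

[19] N. Weaver, *Lipschitz algebras*, second edition, World Scientific, 2018.

[20] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

[21] H.-C. Zhang and X.-P. Zhu, *Lipschitz continuity of harmonic maps between Alexandrov spaces*, Invent. Math. **211** (2018), 863–934.
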